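# Sharp Sample Complexity of Two-Step Low-Rank Graph Quilting at Fixed Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph Quilting asks for a Gaussian graphical model on $p$ variables that are recorded only in overlapping blocks. Chang, Zheng and Allen proposed to complete the covariance under a spiked model and pass the result to the graphical Lasso. We determine how far their guarantee can be improved. We assume a fixed rank and number of blocks, bounded loadings, large and well-conditioned blocks and overlaps, known noise variance, irrepresentability, and a minimum edge strength. Let $\kappa\in[1,p]$ be the order of the ratio of the spikes to the noise variance. Their sufficient sample size is then at least of order $(\kappa p)^4$. We prove that the worst-case sample complexity of their block SVD procedure has order $\kappa p\log p$, so it grows with the strength of the spikes. The minimax sample complexity is $(p/\kappa)\log p$, attained by thresholding the inverse of the same completed matrix. Our lower bound holds at all penalties simultaneously, for every completion method that is rotation equivariant, has small entrywise error, and returns a positive semidefinite matrix of the true rank. Below order $\kappa p$ samples, it forces the F1 score under any prescribed constant. For completions of arbitrary rank, we prove the bound $\kappa p\log p$ for recovery of the signed graph.

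## 1 Introduction

Gaussian graphical models describe conditional dependence through the zeros of a precision matrix. Their standard estimator is the graphical Lasso (Banerjee et al., 2008; Friedman et al., 2008), which selects the correct graph under an irrepresentability condition (Ravikumar et al., 2011).

In calcium imaging, neurons are often recorded in several overlapping sessions, so that many pairs have no joint measurements. Vinci et al. (2019) named the resulting estimation task Graph Quilting. Motivated by the few dominant eigenvalues seen in such data, Chang et al. (2022) proposed a two-step method: low-rank covariance completion, followed by the graphical Lasso. They considered completion by block singular value decomposition (BSVDgq), nuclear norm penalization (NNgq) and low-rank factorization (LRFgq).

Their Corollary 1 shows that BSVDgq recovers the graph once each block has $C^*(r+\tau_k)(\tau_k\vee\log p_k)$ samples. Here $r$ is the rank, $\tau_k$ and $p_k$ are the effective rank and size of block $k$, and $C^*$ depends on the model. With a few strong spikes this reads $C^*\log p$. Whether the method works with fewer samples than neurons therefore depends on how small $C^*$ can be made.

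Related work has concentrated on the completion step. Building on Bishop and Yu (2014) and Zhou et al. (2021), Zheng and Tang (2024) obtain entrywise expansions for chains of blocks. Zheng et al. (2026) align all blocks jointly and give lower bounds for detecting the low-rank signal. These papers do not treat graph selection.

For the second step, Meinshausen (2008) and Heinävaara et al. (2016) exhibit models, including latent variable models, on which the graphical Lasso fails with infinite data. In those examples irrepresentability is violated. Misra et al. (2020) show numerically that $\ell_1$ methods suffer from ill-conditioning, although the optimal sample size does not. These are the closest negative results known to us. They concern the population or sample covariance, and leave open what happens when irrepresentability holds and the input has been denoised.

In this paper, we answer that question at fixed rank and for a fixed number of blocks, under Assumptions 1–3 below. With $\kappa\in[1,p]$ denoting the spike strength, the orders of the sample size per block are as follows.

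| | General $\kappa$ | $\kappa=p$ |
|---|---|---|
| Sufficient condition of Chang et al. (2022) | at least $(\kappa p)^4$ | at least $p^8$ |
| Worst-case sample complexity of BSVDgq | $\kappa p\log p$ | $p^2\log p$ |
| Minimax sample complexity | $(p/\kappa)\log p$ | $\log p$ |

The guarantee can thus be improved to the second row and no further. Better completion does not help as long as it is rotation equivariant, entrywise accurate and of the true rank. The hard example is a union of cliques and isolated nodes, and it satisfies irrepresentability with the best possible constant.

Section 2 gives the setting and results, and Section 3 discusses their scope. All proofs are in the Supporting Information.

## 2 Limits of Low-Rank Graph Quilting

For a matrix, $\|\cdot\|_{\max}$, $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ denote the largest absolute entry, the spectral norm, the Frobenius norm and the largest absolute row sum. We write $H_A$ for the rows of $H$ indexed by $A$.

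Blocks $V_1,\dots,V_K$ cover $[p]$, and $J_k=V_k\cap\bigcup_{l<k}V_l$ is nonempty for $k\ge2$. We observe independent matrices $X^{(k)}$, each with $n$ independent $\mathcal N(0,\Sigma^*_{V_kV_k})$ rows, where
$$\Sigma^*=L^*+\sigma^2I,\qquad L^*=HH^\top,\qquad H\in\mathbb R^{p\times r}.$$
The rows $h_i$ of $H$ are the loadings. The noise variance $\sigma^2\in[1,p]$ is known, and
$$\kappa=p/\sigma^2 .$$
The target is the edge set $E$ of $\Theta^*=(\Sigma^*)^{-1}$.

A *cell* is a maximal set of nodes that belong to exactly the same blocks. For two blocks, the cells are the overlap and the two remainders. We assume that every cell has at least $\gamma p$ nodes. Throughout, $r,K,\gamma$ are fixed and $p$ is sufficiently large.

> **Algorithm 2.1: Two-step Graph Quilting (Chang et al., 2022)**
>
> 1. Compute an estimate $\widetilde L$ of $L^*$, and set $\widetilde\Sigma=\widetilde L+sI$ with $s\ge0$.
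> 2. Return the edge set $\widehat E$ of
> $$\widehat\Theta=\arg\min_{\Theta\succ0}\ \operatorname{tr}(\widetilde\Sigma\Theta)-\log\det\Theta+\lambda\sum_{i\ne j}|\Theta_{ij}|.$$

By BSVDgq we mean the choice $s=\sigma^2$, with $\widetilde L$ computed as in Section A. Statements about all $\lambda$ refer to those $\lambda\ge0$ for which the minimizer exists. The F1 score is $2|\widehat E\cap E|/(|\widehat E|+|E|)$.

### 2.1 Spiked Models with Well-Conditioned Overlaps

For a constant $B\ge1$, let $\mathcal M(B)$ be the class of models that satisfy the following.

**Assumption 1** (Loadings). *All $\|h_i\|_2\le1$, and $\lambda_r(H_A^\top H_A)\ge p/B$ for every cell $A$.*

**Assumption 2** (Edge strength). *$|\Theta^*_{ij}|\ge1/(Bp\sigma^2)$ for every edge.*

**Assumption 3** (Irrepresentability). *Let $\Gamma=\Sigma^*\otimes\Sigma^*$, and let $S$ be the support of $\Theta^*$, including the diagonal as in Ravikumar et al. (2011). Then $\|\Gamma_{S^cS}\Gamma_{SS}^{-1}\|_\infty\le1-\alpha$ for some $\alpha\ge1/B$.*

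Under Assumption 1, the nonzero eigenvalues of $L^*/\sigma^2$ lie in $[\kappa/B,\kappa]$. Moreover,
$$I-\sigma^2\Theta^*=H(\sigma^2I+H^\top H)^{-1}H^\top \tag{1}$$
has entries at most $B/p$ in absolute value. Assumption 2 therefore gives the edges the largest order they can have. The matrix (1) also has an eigenvalue of at least $1/(B+1)$, which forces the maximum degree $d$ to have order $p$.

These models satisfy Assumptions C.2 and C.3 of Chang et al. (2022), with bounded overlap parameter and $\tau_k\asymp\sigma^2$. The explicit form of their guarantee, Corollary C.1, requires a sample size of order at least
$$\|\Sigma^*\|_{\max}^2\,\|\Sigma^*\|_\infty^6\,\|\Gamma_{SS}^{-1}\|_\infty^4\,d^2\tau_k^2\ \gtrsim\ (\kappa p)^4 .$$
Here we used $\|\Sigma^*\|_{\max}\ge\sigma^2$, $\|\Sigma^*\|_\infty\ge p/B$ and $\|\Gamma_{SS}^{-1}\|_\infty\ge1/\|\Gamma\|_{\max}\ge1/(4\sigma^4)$.

### 2.2 Lower Bounds for the Two-Step Procedure

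Some restriction on the first step is needed, since an arbitrary map could estimate the graph by other means and encode it in $\widetilde\Sigma$. Call an orthogonal matrix $Q$ *cellwise* if it is block diagonal along the cells.

**Definition 1.** A *rule* is a measurable map from the data to a symmetric matrix $\widetilde L$. It is *equivariant* if, for every cellwise $Q$, replacing each $X^{(k)}$ by $X^{(k)}Q_{V_kV_k}^\top$ replaces $\widetilde L$ by $Q\widetilde LQ^\top$. An output is *$\delta$-accurate* if $\|\widetilde L-L^*\|_{\max}\le\delta$.

At fixed tuning parameters, the completion steps of BSVDgq, NNgq and LRFgq are equivariant (Section A). To allow data-driven or oracle tuning over a grid, we treat many rules at once.

**Theorem 1** (Lower bound for rank-$r$ completion). *Fix $\zeta\in(0,1)$. There are positive constants $B,\delta,c,C$, depending only on $r,K,\gamma,\zeta$, and a model in $\mathcal M(B)$ with the following properties. Its graph consists of $r$ disjoint cliques and isolated nodes, and Assumption 3 holds with $\alpha=1$.*

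*Take any list of at most $\exp(p^{1/4})$ equivariant rules. With probability at least $1-C/p$, the following hold for every output on the list that is $\delta$-accurate, positive semidefinite and of rank at most $r$, for all $s\in[0,3\sigma^2]$, and for all $\lambda$.*

*(a) If $n\le c\kappa p$, the F1 score of Algorithm 2.1 is at most $\zeta$.*

*(b) If $n\le c\kappa p\log p$, then $\widehat E\ne E$.*

The example has a few strongly loaded nodes, a larger group of weakly loaded nodes, and a majority with no loading. Above a penalty of order $s/p$, every selected edge touches a strong node. The estimate then has hubs and misses most true edges. Below that penalty, unloaded nodes acquire false edges unless the error in their estimated loadings is $O(1/\kappa)$. Equivariance forces that error to have order at least $\sigma/\sqrt n$.

**Remark 1** (Exactly low-rank variants). For $s=0$, every positive penalty falls in the first regime. In this example, a $\delta$-accurate positive semidefinite input of rank $r$ therefore gives an F1 score of at most $\zeta$ at every sample size.

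NNgq need not return rank $r$. The next result removes the rank restriction, for recovery of the signed graph.

**Theorem 2** (Lower bound for completion of any rank). *The model and constants in Theorem 1 can be chosen so that the following also holds. Let $n\le c\kappa p\log p$, and take any list of at most $\exp(p^{1/4})$ equivariant rules. With probability at least $1-C/p$, no $\delta$-accurate output on the list gives $\operatorname{sign}(\widehat\Theta)=\operatorname{sign}(\Theta^*)$ for any $s\in[0,3\sigma^2]$ and any $\lambda$.*

### 2.3 Matching Guarantees and the Minimax Rate

In this subsection, constants depend only on $r,K,\gamma,B$.

**Theorem 3** (Sharp guarantee for BSVDgq). *Let $\lambda=1/(32B(1+B)^2\kappa)$ and $n\ge C\kappa p\log p$. For every model in $\mathcal M(B)$, BSVDgq gives $\operatorname{sign}(\widehat\Theta)=\operatorname{sign}(\Theta^*)$ with probability at least $0.9$.*

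**Theorem 4** (Minimax rate). *(a) Let $\widetilde\Sigma$ be the matrix used by BSVDgq, and select the pairs $i\ne j$ with $|(\widetilde\Sigma^{-1})_{ij}|>1/(2Bp\sigma^2)$. Under Assumptions 1 and 2, if $n\ge C(p/\kappa)\log p$, this recovers $E$ with probability at least $0.9$.*

*(b) If $B\ge4r/\gamma$ and $n\le(p/\kappa)\log p/(2K)$, every estimator fails to recover $E$ with probability at least $1/2$ on some model in $\mathcal M(B)$.*

Define the *sample complexity* of a procedure as the least $n_0$ such that, for all $n\ge n_0$, it recovers $E$ with probability at least $0.9$ throughout $\mathcal M(B)$.

**Corollary 1.** *Let $B$ be a sufficiently large constant. Uniformly over $1\le\kappa\le p$, BSVDgq with the best data-driven penalty has sample complexity of order $\kappa p\log p$. The minimax sample complexity has order $(p/\kappa)\log p$.*

**Remark 2** (Dependence on spike strength). The graphical Lasso step costs a factor of order $\kappa^2$, so BSVDgq is rate optimal exactly when $\kappa$ is bounded. The loadings and graph of our example do not depend on $\sigma^2$. Reducing the noise alone raises the number of samples that BSVDgq needs.

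## 3 Discussion

When a few factors carry a fixed share of the variance, $\kappa$ has order $p$. The constant $C^*$ of Chang et al. (2022) must then be at least of order $p^2$ in the worst case. The completed matrix already determines the graph after $O(\log p)$ samples, so the loss occurs in the second step. It is present even for $K=1$.

Several cases remain open. We have not treated growing rank, a growing number of blocks, or $\kappa>p$. For outputs of rank above $r$, our lower bound concerns signed recovery only. Entrywise operations, such as thresholding loadings or standardizing variables, break equivariance and fall outside Theorems 1 and 2. Finally, the worst-case sample size at which the F1 score of BSVDgq becomes large is located only up to a factor of $\log p$.

---

# Supporting Information

## A Completion Algorithms and Their Equivariance

Following Chang et al. (2022), let $\widehat\Sigma_{ij}$ be the mean of $x_ix_j$ over all samples that record both nodes, minus $\widehat\mu_i\widehat\mu_j$. Here $\widehat\mu_i$ is the mean over all samples that record node $i$.

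The block SVD method of Bishop and Yu (2014) proceeds as follows.

1. For each $k$, let the columns of $\widehat H_k$ be the $r$ leading singular vectors of $\widehat\Sigma_{V_kV_k}-\sigma^2I$, scaled by the square roots of their singular values.
2. Set $H'_{V_1}=\widehat H_1$. For $k\ge2$, choose an orthogonal $R$ minimizing $\|(\widehat H_k)_{J_k}R-H'_{J_k}\|_F$, and fill the rows $V_k\setminus J_k$ of $H'$ from $\widehat H_kR$.
3. Return $\widetilde L=H'H'^\top$, or zero if ties make this matrix ambiguous.

The averaging weights are constant on pairs of cells. Hence a cellwise $Q$ conjugates each $\widehat\Sigma_{V_kV_k}$ and multiplies $\widehat H_k$ on the left. Each $J_k$ is a union of cells, so the alignment criterion is unchanged. The rule is therefore equivariant, and remains so with any fixed number in place of $\sigma^2$.

The squared loss on the observed entries and the nuclear norm are invariant under the same conjugation. Thus NNgq is equivariant, with the minimizer of least Frobenius norm chosen if there are several. So is LRFgq computed by gradient descent from either initialization.

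## B Detailed Theoretical Results

**Constants:** $c_0,C_0$ depend only on $r,\gamma$. Other constants may also depend on $K,B$. Their values may change between occurrences, except for $c_1$ and the constant $c$ of Theorems 1 and 2.

### B.1 The Aligned Factor

Suppose that $\widetilde L=H'H'^\top$ with $H'\in\mathbb R^{p\times r}$, and that $H^\top\widetilde LH$ is invertible. Define
$$\widetilde H=\widetilde LH(H^\top\widetilde LH)^{-1/2}.$$
In all other cases put $\widetilde H=0$. Write $\widetilde h_i$ for its rows, and let $a=\max_i\|\widetilde h_i-h_i\|_2$.

For a cell $A$, let $\mathcal N_A\subset\mathbb R^A$ be the orthogonal complement of the columns of $H_A$, with projection $\Pi_A$. Decompose
$$\widetilde H_A=H_AM_A+G_A,\qquad G_A=\Pi_A\widetilde H_A.$$
Let $g_i$ be the rows of the matrices $G_A$, and set
$$\varepsilon=p^{-1/2}\max_{A,l}\|G_Ae_l\|_2,\qquad \Lambda=\Big(\sum_{i=1}^p\|g_i\|_2^4\Big)^{1/4}.$$
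The decomposition is orthogonal, so Assumption 1 gives
$$\max\{\varepsilon,\ B^{-1/2}\|M_A-I\|_2\}\le p^{-1/2}\|\widetilde H-H\|_F\le a. \tag{2}$$

**Lemma B.1** (Alignment). *Suppose Assumption 1 holds and $\widetilde L=H'H'^\top$ with $H'\in\mathbb R^{p\times r}$.*

*(i) If $\|H'-H\|_F<\sqrt{p/B}$, then $\widetilde H\widetilde H^\top=\widetilde L$ and $\|\widetilde H-H\|_F\le\|H'-H\|_F$.*

*(ii) If $\widetilde L$ is $\delta$-accurate with $\delta\le1/(2B^2)$, then $\widetilde H\widetilde H^\top=\widetilde L$ and $a\le C\delta$.*

If $Q$ is cellwise and $QH=H$, it preserves the law of the data. For an equivariant rule, this gives
$$Q\widetilde LQ^\top\overset{d}{=}\widetilde L,\qquad Q\widetilde H\overset{d}{=}\widetilde H. \tag{3}$$
Each column of $G_A$ is therefore its length times a uniform unit vector in $\mathcal N_A$. Paul (2007) used this symmetry for sample eigenvectors.

### B.2 The Hard Model

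Let $\eta=1/24$, let $t>0$ be a small constant, and put
$$m=\lceil t^6p\rceil,\qquad w=\lceil t^5p\rceil.$$
Each cell contains:

- $m$ *strong* nodes with loading $e_l$, for each $l=1,\dots,r$;
- $w$ *weak* nodes with loading $\eta e_1$;
- *silent* nodes with loading zero in all remaining positions.

We take $t$ small enough that each cell has at least $\gamma p/2\ge m+1$ silent nodes.

The matrix $H_A^\top H_A$ is diagonal with entries at least $m$. By (1), the nodes loading on each factor form a clique, and there are no other edges. On each edge, $\Theta^*_{ij}\le-\eta^2/(2p\sigma^2)$. The covariance is block diagonal along the cliques and isolated nodes, so $\Gamma_{S^cS}=0$. Thus $\alpha=1$, and the model belongs to $\mathcal M(B)$ for $B=\max\{t^{-6},2\eta^{-2}\}$.

The next two lemmas are deterministic. Both concern the hard model and an input $\widetilde\Sigma=\widetilde H\widetilde H^\top+sI$ with $a\le\eta/\sqrt r$.

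**Lemma B.2** (Large penalties). *If $\lambda>s/m$, every edge of $\widehat E$ has a strong endpoint.*

**Lemma B.3** (Small penalties). *Let $s>0$ and $\lambda\le s/m$. If a silent node $i$ has $\|g_i\|_2\ge8\sqrt r\,s/m$, then its degree $N_i$ in $\widehat E$ is positive and satisfies*
$$m\le7\sqrt r\,N_i^{3/4}\big(p^{1/4}+10\Lambda/\|g_i\|_2\big).$$

Two further lemmas describe the direction and the size of the estimation error.

**Lemma B.4** (Random directions). *Let $u$ be uniform on the unit sphere of $\mathcal N_A$. Under Assumption 1, $\|u\|_\infty\le C_0\sqrt{\log p/p}$ with probability at least $1-3/p$. In the hard model, the following hold with probability at least $1-e^{-c_0\sqrt p}$:*

*(i) $\|u\|_4\le C_0p^{-1/4}$;*

*(ii) at least $\gamma p/4$ silent nodes have $|u_i|\ge1/(4\sqrt p)$;*

*(iii) some silent node has $|u_i|\ge\sqrt{\log p}/(4\sqrt p)$.*

Write $X^{(k)}=F^{(k)}H_{V_k}^\top+\sigma\Xi^{(k)}$ with independent standard Gaussian matrices $F^{(k)}$ and $\Xi^{(k)}$. For a number $\bar n\ge n$, define
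$$\mathcal F=\Big\{\sum_k\|F^{(k)}e_1\|_2^2\le2K\bar n\Big\}.$$
Chebyshev's inequality gives $\mathbb P(\mathcal F^c)\le2/\bar n$.

**Lemma B.5** (Unavoidable error). *In the hard model, fix a cell $A$ and let $x=H_Ae_1$. Let $\mathcal U\subset\mathbb R^A$ be a data-dependent subspace of dimension at most $r$. Suppose that transforming the data by any cellwise $Q$ maps it to $Q_{AA}\mathcal U$. Then, for a constant $c_1>0$,*
$$\mathbb P\Big(\mathcal F\cap\big\{\operatorname{dist}(x,\mathcal U)\le c_1\sqrt p\,\min(1,\sigma/\sqrt{\bar n})\big\}\Big)\le e^{-c_0p}.$$

### B.3 Guarantees for the Two Steps

**Proposition B.1** (Completion error). *Under Assumption 1, let $n\ge C\sigma^2\log p$. With probability at least $0.9$, the block SVD output satisfies $\widetilde L=\widetilde H\widetilde H^\top$ and*
$$\max\{a,\ \|\widetilde L-L^*\|_{\max}\}\le C\sigma\sqrt{\log p/n}.$$

**Proposition B.2** (Tolerance of the graphical Lasso). *Suppose Assumption 3 holds. Let $N=\sum_{i,j}|\Theta^*_{ij}|$, and let $\theta_{\min}$ be the smallest absolute edge weight. If $\lambda>0$ and*
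$$\|\widetilde\Sigma-\Sigma^*\|_{\max}\le\frac{\alpha\lambda}{4},\qquad \lambda\le\frac{\alpha}{32N},\qquad 2\lambda\|\Theta^*\|_\infty^2<\theta_{\min},$$
*then $\operatorname{sign}(\widehat\Theta)=\operatorname{sign}(\Theta^*)$.*

## C Proofs

We use the optimality conditions
$$W:=\widehat\Theta^{-1}=\widetilde\Sigma+\lambda Z. \tag{4}$$
Here $Z$ is symmetric with zero diagonal, $\|Z\|_{\max}\le1$, and $Z_{ij}=\operatorname{sign}(\widehat\Theta_{ij})$ on $\widehat E$. By strict convexity, these conditions characterize the unique minimizer.

### C.1 Proofs of Theorems 1–4 and Corollary 1

*Proof of Theorem 1.* We use the hard model and choose $t$, $\delta$ and $c$ in that order. Set $\bar n=c\kappa p$ for part (a) and $\bar n=c\kappa p\log p$ for part (b).

For each rule, apply Lemma B.4 to the direction of every column of every $G_A$. Also fix one cell $A$ and apply Lemma B.5 to the column space $\mathcal U$ of $\widetilde L_{AA}$, replaced by $\{0\}$ if its dimension exceeds $r$. The event $\mathcal F$ is common to all rules. The total failure probability is therefore at most
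$$2/\bar n+C_0\exp(p^{1/4}-c_0\sqrt p)\le C/p.$$
We work outside this failure event and fix an output as in the theorem.

**Bounding the error from below:** By Lemma B.1(ii) and (2), a small $\delta$ ensures that
$$a\le\eta/\sqrt r,\qquad \|M_A-I\|_2\le\tfrac12,\qquad 2\sqrt r\,\varepsilon<c_1.$$
The space $\mathcal U$ is the column space of $\widetilde H_A$, and $x=\widetilde H_AM_A^{-1}e_1-G_AM_A^{-1}e_1$. Hence
$$c_1\sqrt p\,\min(1,\sigma/\sqrt{\bar n})<\operatorname{dist}(x,\mathcal U)\le2\sqrt{rp}\,\varepsilon.$$
The minimum cannot equal 1, so $\varepsilon\ge c_1\sigma/(2\sqrt{r\bar n})$.

Note that $\sigma/\sqrt{\kappa p}=1/\kappa$ and $s/m\le3/(t^6\kappa)$. For small enough $c$, it follows that
$$\frac{\varepsilon}{4}\ge\frac{8\sqrt r\,s}{m}\ \text{ in part (a)},\qquad \frac{\varepsilon\sqrt{\log p}}{4}\ge\frac{8\sqrt r\,s}{m}\ \text{ in part (b)}. \tag{5}$$

**Large penalties:** There are at most $1/\gamma$ cells, so $c_0t^{10}p^2\le|E|\le C_0t^{10}p^2$. At most $C_0t^{11}p^2$ true edges have a strong endpoint. If $\lambda>s/m$, Lemma B.2 therefore bounds the F1 score by $C_0t$.

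**Small penalties:** Let $\lambda\le s/m$. Then $s>0$, since no minimizer exists when $s=\lambda=0$. Consider a column $G_{A'}e_l$ of length $\varepsilon\sqrt p$.

In part (b), Lemma B.4(iii) gives a silent node with $\|g_i\|_2\ge\varepsilon\sqrt{\log p}/4$. By (5) and Lemma B.3, it has a false edge.

In part (a), Lemma B.4(ii) gives at least $\gamma p/4$ silent nodes with $\|g_i\|_2\ge\varepsilon/4$. Lemma B.4(i), applied to all columns, gives $\Lambda\le C_0\varepsilon p^{1/4}$. By (5) and Lemma B.3, each of these nodes has degree at least
$$c_0m^{4/3}p^{-1/3}\ge c_0t^8p.$$
Thus $|\widehat E|\ge c_0t^8p^2$, and the F1 score is at most $2|E|/|\widehat E|\le C_0t^2$.

The constant $C_0$ does not depend on $t$. Choosing $C_0t\le\zeta<1$ proves both parts. ∎

*Proof of Theorem 2.* Let $\bar n=c\kappa p\log p$ and fix a cell $A$. Suppose that a $\delta$-accurate output gives the correct signs for some $s,\lambda$. We derive incompatible bounds on $\lambda$. The events used below do not depend on $s$ or $\lambda$. Apart from $\mathcal F$, each fails with probability at most $e^{-c_0\sqrt p}$ for large $p$, so the preceding union bound applies.

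**Bounding $\lambda$ from below:** Silent nodes are isolated in $\widehat E$, so $W_{ij}=0$ for silent $i$ and $j\ne i$. By (4), $|\widetilde L_{ij}|\le\lambda$ for these pairs. Consequently,
$$Y=\Pi_A\widetilde L_{AA}H_A$$
has entries at most $\lambda p$ in absolute value in its silent rows. By (3), its columns have uniform directions in $\mathcal N_A$. Lemma B.4(iii) gives
$$\lambda\ge c_0\|Y\|_2\sqrt{\log p}\,/p^{3/2}. \tag{6}$$

Let $\mathcal U$ be spanned by the eigenvectors of $\widetilde L_{AA}$ with eigenvalues above $m/2$, or be $\{0\}$ if there are more than $r$ of them. Take $\delta\le t^6/4$, so that $\|\widetilde L_{AA}-L^*_{AA}\|_2\le m/4$. By Weyl's inequality, there are exactly $r$ such eigenvalues, each at least $3m/4$.

Write $\widetilde L_{AA}U=U\Omega$ for the corresponding orthonormal eigenvectors and eigenvalues. Then
$$\Pi_AU\Omega=(\Pi_A\widetilde L_{AA}\Pi_A)\Pi_AU+Y(H_A^\top H_A)^{-1}H_A^\top U.$$
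Since $\|\Pi_A\widetilde L_{AA}\Pi_A\|_2\le m/4$, this gives $\|\Pi_AU\|_2\le2\|Y\|_2/m^{3/2}$. Both $\mathcal U$ and the column space of $H_A$ have dimension $r$, so
$$\operatorname{dist}(x,\mathcal U)\le\|x\|_2\|\Pi_AU\|_2\le C\|Y\|_2/p\le C\delta\sqrt p.$$
Take $C\delta<c_1$. Lemma B.5 then yields $\|Y\|_2\ge p^{3/2}\sigma/(C\sqrt{\bar n})$. By (6),
$$\lambda\ge1/(C\sqrt c\,\kappa). \tag{7}$$

**Bounding $\lambda$ from above:** Let $T$ be the support of $x$, which has $m+w$ nodes. All pairs in $T$ are edges of negative sign, so (4) gives
$$\widetilde L_{TT}+(s+\lambda)I\succ\lambda\mathbf 1\mathbf 1^\top. \tag{8}$$
Let $\mathcal N'\subset\mathbb R^T$ be the orthogonal complement of $x$, and compress $\widetilde L_{TT}$ to $\mathcal N'$. Let $\mathcal V$ be the sum of the eigenspaces of this compression up to and including its $\lceil\dim\mathcal N'/2\rceil$-th smallest eigenvalue.

The left side of (8) is positive definite, with trace at most $|T|(2+s+\lambda)$. Its quadratic form on unit vectors of $\mathcal V$ is therefore at most $3(2+s+\lambda)$.

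The projection of $\mathbf 1$ onto $\mathcal N'$ has squared length
$$\frac{mw(1-\eta)^2}{m+\eta^2w}\ge\frac m2.$$
By (3), $\mathcal V$ is a uniformly random subspace of $\mathcal N'$ given its dimension, which is at least $\dim\mathcal N'/2$. Except with probability exponentially small in $p$, the projection of $\mathbf 1$ onto $\mathcal V$ thus has squared length at least $m/8$.

Testing (8) along that projection gives $\lambda m/8\le3(2+s+\lambda)$. Hence $\lambda\le C/\kappa$, which contradicts (7) for small $c$. ∎

*Proof of Theorem 3.* By (1), $\|\Theta^*\|_\infty\le(1+B)/\sigma^2$, and so $N\le(1+B)\kappa$. With Assumption 2, the stated $\lambda$ satisfies the last two conditions of Proposition B.2. By Proposition B.1, the first holds with probability at least $0.9$ once $n\ge C\kappa^2\sigma^2\log p=C\kappa p\log p$. ∎

*Proof of Theorem 4.* (a) For $a\le1$ we have $\|\widetilde H^\top\widetilde H-H^\top H\|_2\le3ap$. If $a\le1/(6B)$, replacing $H$ by $\widetilde H$ changes the inverse in (1) by at most $Ca/p$ in spectral norm. Therefore
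$$\|\widetilde\Sigma^{-1}-\Theta^*\|_{\max}\le Ca/(p\sigma^2).$$
By Proposition B.1, this is below $1/(2Bp\sigma^2)$ with probability at least $0.9$ when $n\ge C\sigma^2\log p$. Assumption 2 gives exact recovery.

(b) In each cell, give $\lfloor\gamma p/(2r)\rfloor$ nodes the loading $e_l$, for each $l$, and leave the rest silent. Call the law of the data $P_0$. For each of the at least $p/2$ silent nodes $i$, obtain $P_i$ by changing $h_i$ to $e_1$. These models belong to $\mathcal M(B)$ and have distinct graphs.

Revealing the factors $F^{(k)}$ can only increase relative entropy, so $\mathrm{KL}(P_i\|P_0)\le Kn/(2\sigma^2)$. By Fano's inequality, the average success probability is at most
$$\frac{Kn/(2\sigma^2)+\log2}{\log(p/2)}\le\frac12.\qquad∎$$

*Proof of Corollary 1.* Only the lower bound for BSVDgq remains. Use Theorem 1 with $\zeta=1/2$, and let $n=\lfloor c\kappa p\log p\rfloor$. If $\kappa$ exceeds a large constant, Proposition B.1 makes the output $\delta$-accurate with probability at least $0.9$. By Theorem 1(b), recovery then has probability at most $0.1+C/p$. For smaller $\kappa$, the two rates have the same order, and Theorem 4(b) applies. ∎

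### C.2 Proofs of Supporting Lemmas

*Proof of Lemma B.1.* If $H'^\top H$ is invertible, then $\widetilde H=H'R$, where $R$ is its orthogonal polar factor. This $R$ minimizes $\|H'R-H\|_F$ over orthogonal matrices. Under (i), $\langle H'v,Hv\rangle>0$ for all $v\ne0$, which gives invertibility and proves the claim.

For (ii), let $D=\widetilde L-L^*$. Then
$$H^\top\widetilde LH=(H^\top H)^2+H^\top DH,$$
where $\|H^\top DH\|_2\le\delta p^2$ and $(H^\top H)^2\succeq p^2B^{-2}I$. The inverse square root is Lipschitz on positive definite matrices bounded below by a fixed multiple of $I$. After rescaling by $p^2$, we obtain
$$\|(H^\top\widetilde LH)^{-1/2}-(H^\top H)^{-1}\|_2\le C\delta/p.$$
Finally, $\widetilde LH=H(H^\top H)+DH$, and each row of $DH$ has norm at most $\delta p$. Multiplying gives $a\le C\delta$. ∎

**The row equations:** The next two proofs read each row of the graphical Lasso as a Lasso regression, as in Banerjee et al. (2008). Fix a node $i$. For $j\ne i$, put
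$$\beta_j=-\widehat\Theta_{ij}/\widehat\Theta_{ii},\qquad z_j=-Z_{ij},$$
and let $\beta_i=z_i=0$. Then $z_j$ is a subgradient of $|\cdot|$ at $\beta_j$.

The identity $W\widehat\Theta=I$ gives $(W\beta)_j=W_{ji}$ for $j\ne i$. With $\rho=\widetilde h_i-\widetilde H^\top\beta$, equation (4) turns this into
$$s\beta_j+\lambda z_j=\widetilde h_j^\top\rho-\lambda(Z\beta)_j,\qquad j\ne i. \tag{9}$$

Fix one cell, and let $T_l$ be its $m$ strong nodes with loading $e_l$. Let $\bar H$ be the $r\times r$ matrix whose $l$th column is the mean of $\widetilde h_j$ over $T_l$. Each column of $\bar H-I$ has $\ell_1$ norm at most $\sqrt r\,a\le\eta$. Thus, for all $y$,
$$\|\bar H^{-1}y\|_1\le2\|y\|_1,\qquad \|y\|_\infty\le2\|\bar H^\top y\|_\infty. \tag{10}$$

*Proof of Lemma B.2.* Every node $j$ that is not strong has $\|\widetilde h_j\|_1\le2\eta$. Define
$$b^j=\frac1m\sum_l(\bar H^{-1}\widetilde h_j)_l\,\mathbf 1_{T_l}.$$
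By (10), $\eta=1/24$ and $s<\lambda m$,
$$\widetilde H^\top b^j=\widetilde h_j,\qquad \|b^j\|_1\le\tfrac16,\qquad s\|b^j\|_\infty\le\tfrac\lambda6.$$

Suppose $i$ is not strong, and put $v=\beta-b^i$. Then $v_i=0$, and for $k\ne i$,
$$(Wv)_k=-\lambda z_k-sb^i_k-\lambda(Zb^i)_k.$$
The last two terms total at most $\lambda/3$ in absolute value. Since $W\succ0$,
$$0\le v^\top Wv\le-\lambda\|\beta\|_1+\tfrac\lambda6+\tfrac\lambda3\big(\|\beta\|_1+\tfrac16\big).$$
Therefore $\|\beta\|_1\le1/3$.

Let $j\ne i$ be another node that is not strong. Summing the equations (9) with weights $b^j$ gives
$$|\widetilde h_j^\top\rho|\le s\|b^j\|_\infty\|\beta\|_1+\lambda\|b^j\|_1(1+\|\beta\|_1)\le\tfrac{5}{18}\lambda.$$
Equation (9) at $j$ now gives $|s\beta_j+\lambda z_j|\le\frac{11}{18}\lambda$. If $\beta_j$ were nonzero, the left side would be at least $\lambda>0$. Hence $\beta_j=0$. ∎

*Proof of Lemma B.3.* Write $b=\|\beta\|_1$. We show that $b$ is at least of order $\|g_i\|_2$, and that this mass cannot sit on few coordinates.

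**Bounding the mass:** Averaging (9) over $T_l$ gives $|(\bar H^\top\rho)_l|\le(s/m)(1+2b)$. By (10),
$$\|\rho\|_2\le4\sqrt r\,(s/m)(1+b). \tag{11}$$
Since $i$ is silent, $g_i=\widetilde h_i=\rho+\widetilde H^\top\beta$. The hypothesis on $g_i$ and the bound $\|\widetilde h_j\|_2\le2$ give
$$\|g_i\|_2\le\tfrac12\|g_i\|_2(1+b)+2b.$$
As $\|g_i\|_2\le1$, we obtain $b\ge\|g_i\|_2/5>0$. In particular, $N_i\ge1$.

**Spreading the mass:** Let $j,j'\ne i$ share a cell and a true loading. Then $\widetilde h_j-\widetilde h_{j'}=g_j-g_{j'}$, and this vector has norm at most $2a\le1$. Subtract their equations (9). Monotonicity of the subgradient gives
$$s|\beta_j-\beta_{j'}|\le\|\rho\|_2\|g_j-g_{j'}\|_2+2\lambda b.$$
By (11) and $\lambda\le s/m$,
$$m|\beta_j-\beta_{j'}|\le4\sqrt r\,(\|g_j\|_2+\|g_{j'}\|_2)+(4\sqrt r+2)b.$$
Every $j\neq i$ has at least $m$ such nodes $j'$, counting itself. Average over $m$ of them. The mean of $|\beta_{j'}|$ is at most $b/m$, and the mean of $\|g_{j'}\|_2$ is at most $m^{-1/4}\Lambda$ by Hölder's inequality. Thus
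$$m|\beta_j|\le7\sqrt r\,\big(\|g_j\|_2+m^{-1/4}\Lambda+b\big).$$

If $N_i>m$, the claim is immediate. Otherwise, sum over the support of $\beta$ and use Hölder's inequality again:
$$mb\le7\sqrt r\,\big(2N_i^{3/4}\Lambda+N_ib\big).$$
Divide by $b\ge\|g_i\|_2/5$ and use $N_i\le N_i^{3/4}p^{1/4}$. ∎

*Proof of Lemma B.4.* Write $u=\Pi_A\xi/\|\Pi_A\xi\|_2$, with $\xi$ standard Gaussian in $\mathbb R^A$. Except with probability $e^{-c_0p}$, the denominator lies between $\sqrt{\gamma p}/2$ and $2\sqrt p$.

The coordinates of $\Pi_A\xi$ are centered Gaussians of variance at most 1. Their largest absolute value exceeds $2\sqrt{\log p}$ with probability at most $2/p$, which proves the first claim.

The function $\|\Pi_A\xi\|_4$ is 1-Lipschitz with mean at most $(3p)^{1/4}$. By Gaussian concentration, it exceeds $3p^{1/4}$ with probability at most $e^{-\sqrt p/2}$. This proves (i).

At each of the at least $\gamma p/2$ silent nodes, $(\Pi_A\xi)_i=\xi_i$. These variables are independent. Part (ii) follows from Hoeffding's inequality and $\mathbb P(|\xi_i|\ge1/2)>0.6$. Part (iii) follows from $\mathbb P(|\xi_i|\ge\frac12\sqrt{\log p})\ge p^{-1/2}$ for large $p$. ∎

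*Proof of Lemma B.5.* The proof uses the classical fact that an equivariant estimator has constant risk along an orbit. Condition on factors in $\mathcal F$, and let $P_0$ be the conditional law of the data. Put
$$d_0=c_1\sqrt p\,\min(1,\sigma/\sqrt{\bar n}).$$
For $c_1\le t^3/2$ we have $2d_0\le\|x\|_2$. Choose $\phi\in(0,\pi/2]$ with $\|x\|_2\sin\phi=2d_0$.

For a unit vector $u\in\mathcal N_A$, let $Q_u$ be the rotation by $\phi$ in the plane of $x$ and $u$. It fixes the other columns of $H_A$, and
$$x_u:=Q_ux=x\cos\phi+2d_0u,\qquad \|x_u-x\|_2^2\le8d_0^2.$$
Extend $Q_u$ by the identity outside $A$, and let $P_u$ be the conditional law with loadings $Q_uH$. This law is the image of $P_0$ under $Q_u$. By equivariance,
$$\pi:=P_0\{\operatorname{dist}(x,\mathcal U)\le d_0\}=P_u\{\operatorname{dist}(x_u,\mathcal U)\le d_0\}.$$

The laws $P_0$ and $P_u$ are Gaussian with covariance $\sigma^2I$. Their means have squared distance at most $16K\bar nd_0^2$. Hence $\mathbb E_0(dP_u/dP_0)^2\le e^{16Kc_1^2p}$, and Cauchy–Schwarz gives
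$$\pi^2\le e^{16Kc_1^2p}\,P_0\{\operatorname{dist}(x_u,\mathcal U)\le d_0\}.$$

After projection onto $\mathcal N_A$, the last event implies $\operatorname{dist}(u,\Pi_A\mathcal U)\le1/2$. Average over uniform $u$. For any fixed subspace of dimension at most $r$, this has probability at most $e^{-c_0p}$, because $\dim\mathcal N_A\ge\gamma p-r$. Taking $c_1$ small completes the proof. ∎

### C.3 Proofs of Propositions B.1 and B.2

*Proof of Proposition B.1.* We use two published bounds. First, the second-moment matrix $\widehat M$ of $n$ independent $\mathcal N(0,\Sigma)$ vectors satisfies
$$\mathbb E\|\widehat M-\Sigma\|_2\le C\Big(\sqrt{\|\Sigma\|_2\operatorname{tr}\Sigma/n}+\operatorname{tr}\Sigma/n\Big)$$
(Koltchinskii and Lounici, 2017). Second, for matrices $U,V$ of the same size, with $r$ columns and $V$ of full column rank,
$$\min_{R^\top R=I}\|UR-V\|_F^2\le\frac{\|UU^\top-VV^\top\|_F^2}{2(\sqrt2-1)\lambda_r(V^\top V)}$$
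(Tu et al., 2016).

**Individual blocks:** Let $e=\sigma\sqrt{p/n}$. For two cells $A,A'$ in a common block, $\widehat\Sigma_{AA'}$ is a submatrix of a second-moment matrix of at least $n$ samples, minus $\widehat\mu_A\widehat\mu_{A'}^\top$. We have
$$\|\Sigma^*\|_2\le2p,\qquad \operatorname{tr}\Sigma^*\le2\sigma^2p,\qquad \mathbb E\|\widehat\mu_A\|_2^2\le2e^2.$$
Sum the first bound over the pairs of cells and apply Markov's inequality. With probability at least $0.95$,
$$\max_k\|\widehat\Sigma_{V_kV_k}-\Sigma^*_{V_kV_k}\|_2\le Ce\sqrt p<p/(3B).$$
On this event, the $r$ leading singular values in Section A are positive eigenvalues, separated from the others. Thus $\widehat H_k\widehat H_k^\top$ is a best rank-$r$ approximation. Its difference from $L^*_{V_kV_k}$ has rank at most $2r$ and spectral norm at most $2Ce\sqrt p$.

Multiplying $\widehat H_k$ on the right by an orthogonal matrix does not change $\widetilde L$. By the second bound, we may therefore assume $\|\widehat H_k-H_{V_k}\|_F\le Ce$ for all $k$.

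**Alignment:** Let $e_{k-1}$ be the Frobenius error of the rows filled before step $k$. The minimizer $R$ does at least as well as the identity, so
$$\|H_{J_k}(R-I)\|_F\le2(Ce+e_{k-1}).$$
The set $J_k$ contains a cell, and $\|H\|_2\le\sqrt p$. Hence
$$\|\widehat H_kR-H_{V_k}\|_F\le Ce+2\sqrt B\,(Ce+e_{k-1}).$$
As $K$ is fixed, induction gives $\|H'-H\|_F\le Ce$. Since $e/\sqrt p$ is small, each matrix $(\widehat H_k)_{J_k}^\top H'_{J_k}$ is invertible, so no ties occur. Lemma B.1(i) gives $\|\widetilde H-H\|_F\le Ce$.

**Individual rows:** By (2), both $\varepsilon$ and $\|M_A-I\|_2$ are at most $C\sigma/\sqrt n$. By (3) and Lemma B.4, $\max_i\|g_i\|_2\le C_0\varepsilon\sqrt{\log p}$ except with probability $C_0/p$. The claim follows from
$$\widetilde h_i-h_i=(M_A-I)^\top h_i+g_i,\qquad \|\widetilde L-L^*\|_{\max}\le2a+a^2.\qquad∎$$

*Proof of Proposition B.2.* We follow the primal–dual witness and fixed-point method of Ravikumar et al. (2011), but measure the perturbation on the covariance scale.

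For symmetric $U$ supported on $S$, let $\Delta$ be the unique matrix supported on $S$ such that $Y=\Sigma^*\Delta\Sigma^*$ agrees with $U$ on $S$. Both $\Delta$ and $Y$ are symmetric and linear in $U$. Assumption 3 gives
$$\|Y_{S^c}\|_{\max}\le(1-\alpha)\|U\|_{\max}.$$

Suppose $\|U\|_{\max}\le2\lambda$. Every column of $\Theta^*Y$ then has $\ell_1$ norm at most $2\lambda N\le1/2$. Thus $\Theta^*-\Delta=\Theta^*-\Theta^*Y\Theta^*$ is positive definite, and
$$(\Theta^*-\Delta)^{-1}=\Sigma^*+Y+R(U),\qquad R(U)=Y\sum_{k\ge1}(\Theta^*Y)^k.$$
The same column bound gives $\|R(U)\|_{\max}\le8\lambda^2N\le\alpha\lambda/4$.

Let $D=\widetilde\Sigma-\Sigma^*$, and let $Z^*$ be the off-diagonal sign matrix of $\Theta^*$. The continuous map
$$U\mapsto(D-R(U))_S+\lambda Z^*$$
sends the ball $\|U\|_{\max}\le2\lambda$ into the ball of radius $(1+\alpha/2)\lambda$. By Brouwer's theorem, it has a fixed point.

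At that point, $(\Theta^*-\Delta)^{-1}-\widetilde\Sigma=Y+R(U)-D$ equals $\lambda Z^*$ on $S$. Off $S$, its entries have absolute value at most
$$(1-\alpha)(1+\alpha/2)\lambda+\alpha\lambda/2\le\lambda.$$
Finally, $\|\Delta\|_{\max}\le2\lambda\|\Theta^*\|_\infty^2<\theta_{\min}$. Hence $\Theta^*-\Delta$ has the signs of $\Theta^*$ and satisfies (4), so it equals $\widehat\Theta$. ∎
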